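# Recovering the conditional extreme-value index from ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extreme-value index of a variable depends on the scale on which it is measured. We show that this freedom disappears when a covariate moves the right endpoint. If the conditional distributions of a response and of a nondecreasing transform of it all belong to max-domains of attraction, then the two conditional indices agree, except where the conditional endpoint lies in a countable set. Under second-order conditions, the same is true of the maximum of the index and the second-order parameter. The conditional index is thus determined almost everywhere by the copula when the endpoint is finite and has a nonatomic distribution. Under local regularity conditions, a negative index can be consistently estimated from ranks exactly at the points where the endpoint is not locally constant. Finally, suppose that the index is negative and that the marginal distribution function of the response is twice differentiable at the conditional endpoint, with positive derivative. Under the hypotheses for asymptotic normality of the conditional moment estimator, and one more if the index is $-1$, a rank version of this estimator has the same rate and asymptotic variance.

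**AMS Subject Classifications:** 62G05, 62G20, 62G30, 62G32.

**Keywords:** Extreme-value index, random covariate, right endpoint, ranks, identifiability, moment estimator.

## 1 Introduction

Statistical models for extreme events rest on the Fisher-Tippett-Gnedenko theorem. Up to location and scale, the nondegenerate limits of normalized sample maxima form a family with one real parameter $\gamma$, the extreme-value index (see de Haan and Ferreira [8]). Its sign gives the max-domain of attraction (MDA) of the underlying distribution:

- in the Fréchet MDA, $\gamma>0$ and the survival function is regularly varying at infinity;
- in the Weibull MDA, $\gamma<0$ and the survival function is regularly varying at a finite endpoint;
- in the Gumbel MDA, $\gamma=0$ and the endpoint may be finite or infinite.

The index is tied to the measurement scale: squaring a positive heavy-tailed variable doubles it, and the ranks of a sample from a continuous distribution say nothing about it. A change of scale may also alter the speed of convergence to the limit, see Teugels and Vanroelen [14] and Wadsworth *et al.* [15].

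When the response $Y$ comes with a random covariate $X$, the target is the index $\gamma(x)$ of $Y$ given $X=x$. Estimators covering the three domains were proposed by Daouia *et al.* [4], Stupfler [13] and Goegebeur *et al.* [7]. Negative indices also arise in frontier estimation, see Daouia *et al.* [3] and Jirak *et al.* [9], and Neumeyer *et al.* [10] estimate a transformation of the response in a boundary model with independent errors. These methods use the numerical values of the responses. It is pointed out in [13, Section 3.1] that the Weibull MDA calls for an extra hypothesis, which limits the oscillation of the conditional endpoint $g(x)$.

Ranks have so far been used for relative quantities. Einmahl *et al.* [6] estimate how the frequency of extremes varies across observations. The work closest to ours is that of Coia *et al.* [2], who write the conditional tail index as the product of a copula-based index and the marginal index of $Y$. The second factor is not determined by the copula.

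We ask whether the movement of the endpoint, a nuisance in [13], removes this indeterminacy. It does. If $g(X)$ is finite and has no atom, then no monotone change of scale that preserves the extreme-value model can alter $\gamma(X)$. This requires no continuity in $x$ and no smoothness of the transformation. To our knowledge, neither this fact nor the rank-based estimation of $\gamma(x)$ itself has been studied before.

Two rank estimators are defined in Section 2. Section 3 contains the invariance theorems and the asymptotic properties of the estimators, and Section 4 gives examples. The main results are proved in Section 5 and the auxiliary results in Section 6.

## 2 Rank-based estimation of the conditional extreme-value index

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $Y>0$ and $X$ lies in a separable metric space $(E,d)$ with closed balls $B(x,h)$. Fix a version $F(\cdot|x)$ of the conditional distribution function and write
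$$\overline F=1-F,\qquad U(z|x)=\inf\{y:1/\overline F(y|x)\ge z\},\qquad g(x)=U(\infty|x)\in(0,\infty].$$
Set $D_\gamma(z)=(z^\gamma-1)/\gamma$, with $D_0=\log$. We use the two models of [13].

$(M_1)$ For every $x\in E$ there are $\gamma(x)\in\mathbb R$ and a positive function $a(\cdot|x)$ such that
$$\forall z>0,\quad \lim_{t\to\infty}\frac{U(tz|x)-U(t|x)}{a(t|x)}=D_{\gamma(x)}(z).$$

$(M_2)$ In addition, for every $x$ there are $\rho(x)\le0$ and a function $A(\cdot|x)$ of constant sign, tending to $0$, such that
$$\forall z>0,\quad \lim_{t\to\infty}\frac1{A(t|x)}\left[\frac{U(tz|x)-U(t|x)}{a(t|x)}-D_{\gamma(x)}(z)\right]=\int_1^z r^{\gamma(x)-1}D_{\rho(x)}(r)\,dr.$$

Let $G$ be the marginal distribution function of $Y$ and $G_n$ its empirical counterpart. A *rank statistic* is a function of the $X_i$ and of the ranks $nG_n(Y_i)$. It is unchanged when a strictly increasing function is applied to the responses. Both estimators below are rank statistics, and both are set to $0$ when undefined.

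The first compares two neighboring conditional distributions, in the spirit of Pickands [11]. Put
$$h_n^\circ=e^{-(\log n)^{1/2}},\qquad q_n=e^{-(\log n)^{1/3}},\qquad p_n=1/\log n.$$
For $u\in E$, let $\overline F_n(\cdot|u)$ be the empirical survival function of the responses with covariate in $B(u,h_n^\circ)$, and let $Q_n(p|u)=\inf\{y:\overline F_n(y|u)\le p\}$. The quantity
$$\pi_n(u,v)=\overline F_n(Q_n(q_n|v)\,|\,u)$$
estimates the mass that $F(\cdot|u)$ puts above $g(v)$. Let $X^*$ be the observed covariate closest to $x$ among those with $\pi_n(x,X_i)\vee\pi_n(X_i,x)\ge p_n$, ties being broken by index. Label $x$ and $X^*$ as $x_1,x_2$ so that $\pi:=\pi_n(x_1,x_2)\ge\pi_n(x_2,x_1)$. The function $\Psi(p)=(1+2^p)^{1/p}$ is a decreasing homeomorphism from $(0,\infty)$ onto $(2,\infty)$, and we define
$$\check\gamma_n(x)=-\Psi^{-1}\left(\frac{\overline F_n(Q_n(4\pi|x_1)\,|\,x_2)}{\overline F_n(Q_n(2\pi|x_1)\,|\,x_2)}\right).$$

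The second adapts the moment estimator of Dekkers *et al.* [5]. Given sequences $h=h(n)$ and $k=k(n)$, let $Z_1\ge\dots\ge Z_{k+1}$ be the largest responses with covariate in $B(x,h)$. For a function $\Phi$, set
$$M_j(\Phi)=\frac1k\sum_{i=1}^k[\Phi(Z_i)-\Phi(Z_{k+1})]^j,\qquad \Gamma(\Phi)=1-\frac12\left(1-\frac{M_1(\Phi)^2}{M_2(\Phi)}\right)^{-1}.$$
The estimator of [13] and our rank version are, respectively,
$$\widehat\gamma_n(x)=M_1(\log)+\Gamma(\log)\qquad\text{and}\qquad\widehat\gamma_n^R(x)=\Gamma(G_n).$$
The ranks in $\widehat\gamma_n^R$ are taken in the whole sample, not within the ball.

## 3 Main results

### 3.1 Invariance

Let $I\subset(0,\infty)$ be an open interval with $\mathbb P(Y\in I|X=x)=1$ for every $x$, and let $T:I\to\mathbb R$ be nondecreasing. A subscript $T$ refers to the conditional distributions of $T(Y)$, which need not be positive. Finite sets count as countable.

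**Theorem 1.** *Assume that $Y$ and $T(Y)$ satisfy $(M_1)$.*

1. *There is a countable set $S\subset(0,\infty]$, containing $\infty$, such that $\gamma_T(x)=\gamma(x)$ whenever $g(x)\notin S$.*
2. *If $g(x)=g(x')$, then $\gamma(x)\gamma_T(x')=\gamma(x')\gamma_T(x)$.*

*Conversely, assume that $Y$ satisfies $(M_1)$ and pick $y_0\in(0,\infty]$ and $c>0$. There is an increasing homeomorphism $T$ of $(0,\infty)$ such that $T(Y)$ satisfies $(M_1)$, with $\gamma_T=c\gamma$ on $\{g=y_0\}$ and $\gamma_T=\gamma$ elsewhere.*

The second statement is a version of the factorization in [2]. The first is the new phenomenon. To change the index at an endpoint $y$, the function $T$ must be far from affine at all small scales to the left of $y$. But $(M_1)$ forces $T$ to be nearly affine, at a suitable small scale, at every point just below an endpoint. These two requirements can coexist at only countably many levels.

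Lebesgue's differentiation theorem would not give this result. The distribution of $g(X)$ may be singular, and so may $T$. For instance, the singular homeomorphisms of Carleson [1], whose adjacent increments of equal length are asymptotically equal, preserve the Weibull MDA at every level.

**Corollary 1.** *Let $(X,Y)$ and $(\widetilde X,\widetilde Y)$ satisfy $(M_1)$, with continuous marginal distribution functions $G$ and $\widetilde G$ for the responses. Assume that $(X,G(Y))$ and $(\widetilde X,\widetilde G(\widetilde Y))$ have the same distribution. If $g(X)$ has no atom in $(0,\infty]$, then $\widetilde\gamma(X)=\gamma(X)$ almost surely. If instead $\mathbb P(g(X)=y_0,\ \gamma(X)\ne0)>0$ for some $y_0$, then this conclusion fails for some such $(\widetilde X,\widetilde Y)$.*

For a continuous real covariate, the distribution of $(X,G(Y))$ amounts to the copula and the margin of $X$.

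The parameter $\rho$ is not invariant. When $\gamma(x)\le0$ and $\rho(x)\ne\gamma(x)$, taking logarithms replaces it by $\rho'(x)=\rho(x)\vee\gamma(x)$, which governs the bias of $\widehat\gamma_n$ (see [13, Section 3.2]). It turns out that $\rho'$ is invariant.

**Theorem 2.** *If $Y$ and $T(Y)$ satisfy $(M_2)$, then the countable set $S$ can be chosen so that also*
$$\rho_T(x)\vee\gamma_T(x)=\rho(x)\vee\gamma(x)\quad\text{whenever } g(x)\notin S.$$

In particular, outside countably many levels, slow convergence in the sense that $\rho(x)>\gamma(x)$ cannot be removed by any change of scale that preserves $(M_2)$.

### 3.2 Weak consistency

Fix $x\in E$. We assume that $x$ has a neighborhood $W$ with the following properties.

$(A_1)$ The function $g$ is finite and continuous on $W$, $\gamma(x)<0$, and for every $\sigma>0$,
$$\frac{\overline F(g(x')-\sigma s|x')}{\overline F(g(x')-s|x')}\to\sigma^{-1/\gamma(x)}\quad\text{as }x'\to x\text{ and }s\downarrow0\text{ jointly}.$$

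$(A_2)$ There are $L,\beta,c_0,\nu>0$ such that, for $x',x''\in W$ and $h\in(0,1)$,
$$\sup_y|F(y|x')-F(y|x'')|\le L\,d(x',x'')^\beta,\qquad \mathbb P(X\in B(x',h))\ge c_0h^\nu.$$

The limit in $(A_1)$ holds if $\gamma$ is continuous at $x$ and the regular variation at the endpoint is locally uniform in the covariate. No density is assumed, and the constants in $(A_2)$ need not be known.

**Theorem 3.** *Assume that $(M_1)$, $(A_1)$ and $(A_2)$ hold.*

1. *If $g$ is constant on no neighborhood of $x$, then $\check\gamma_n(x)\xrightarrow{\mathbb P}\gamma(x)$.*
2. *Otherwise, for every $c>0$ there is an increasing homeomorphism $T$ such that $(X,T(Y))$ satisfies the same assumptions, with $\gamma_T(x)=c\gamma(x)$. If $c\neq1$, no rank statistic is consistent in both models.*

The first part covers local extrema of $g$. We do not claim a rate for $\check\gamma_n$, whose role is to show where estimation from ranks is possible.

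### 3.3 Asymptotic normality

We now drop $(A_1)$ and $(A_2)$. Let $n_x=n\mathbb P(X\in B(x,h))$ and $a_n=a(n_x/k|x)$. Let $U_h(\cdot|x)$ be the analogue of $U(\cdot|x)$ for the distribution of $Y$ given $X\in B(x,h)$.

$(A_3)$ We have $k\to\infty$, $k/n_x\to0$ and, for some $\delta>0$,
$$\omega_n:=\sup\left\{\left|\log\frac{U_h(z|x)}{U(z|x)}\right|:\ \frac{n_x}{(1+\delta)k}\le z\le n_x^{1+\delta}\right\}=o(a_n).$$

For $\gamma(x)<0$, these are the conditions of the consistency theorem in [13]. In the next two statements, the argument $x$ is omitted from $\gamma$, $\rho$ and $g$.

**Theorem 4.** *Assume that $(M_1)$ and $(A_3)$ hold, that $\gamma<0$, and that $G$ has a positive derivative $G_1$ at $g$.*

1. *Then $\widehat\gamma_n^R(x)\xrightarrow{\mathbb P}\gamma$.*
2. *Assume further that $G(g+v)=G(g)+G_1v+G_2v^2/2+o(v^2)$ as $v\to0$ and, if $\gamma=-1$, that $k=o(na_n)$. Then*
$$\widehat\gamma_n^R(x)-\widehat\gamma_n(x)=b\,a_n+o_{\mathbb P}(a_n+k^{-1/2}),\qquad b=\frac{1-\gamma}{1-3\gamma}\,\frac{G_2}{G_1}+\frac{\gamma(1+\gamma)}{(1-\gamma)(1-3\gamma)g}.$$

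**Corollary 2.** *In addition to the hypotheses of Theorem 4(2), assume that $(M_2)$ holds with $\rho\ne\gamma$ and that $\sqrt k\,\omega_n=o(a_n)$. Suppose that $\sqrt k\,Q(n_x/k)\to\lambda\in\mathbb R$, where $Q=A(\cdot|x)$ if $\gamma<\rho$ and $Q=-a(\cdot|x)/U(\cdot|x)$ if $\rho<\gamma$. Then $\sqrt k(\widehat\gamma_n^R(x)-\gamma)$ converges in distribution to $\mathcal N(\lambda B^R,\mathcal V)$, where*
$$B^R=\begin{cases}\dfrac{(1-\gamma)(1-2\gamma)}{(1-\gamma-\rho)(1-2\gamma-\rho)}&\text{if }\gamma<\rho,\\[2ex]-\dfrac{1-\gamma}{1-3\gamma}\,\dfrac{gG_2}{G_1}&\text{if }\rho<\gamma,\end{cases}\qquad \mathcal V=\frac{(1-\gamma)^2(1-2\gamma)(1-\gamma+6\gamma^2)}{(1-3\gamma)(1-4\gamma)}.$$

The variance is that of $\widehat\gamma_n$, and so is the bias when $\gamma<\rho$. Since $\widehat\gamma_n^R$ is a rank statistic, these conclusions remain valid if the responses are observed through an unknown strictly increasing distortion. The distorted responses need not belong to any MDA.

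## 4 Examples

We illustrate the assumptions analytically; no numerical study is reported.

*Location models.* Let $Y=g(X)-\varepsilon>0$, where $\varepsilon\ge0$ is independent of $X$ and $-\varepsilon$ is in the Weibull MDA with endpoint $0$. If $g(X)$ has a density $f$ with a bounded continuous derivative on $\mathbb R$, then $G'(y)=\mathbb E f(y+\varepsilon)$. The conditions on $G$ in Theorem 4 therefore hold whenever $f(g(x))>0$, even if $\varepsilon$ has no density.

*The Beta model of [13, Section 4].* Here $X$ is uniform on $[0,1]$ and $g(x)=1-c+8cx(1-x)$ with $0<c<1$. Given $X=x$, the ratio $Y/g(x)$ is Beta$(\alpha(x),\alpha(x))$, where $\alpha=-1/\gamma$ is smooth with values in $[1,3]$. Theorem 3(1) applies at every $x$.

For $y\in(1-c,1+c)$, let $x_-<x_+$ solve $g=y$. On $[x_-,x_+]$, $\overline F(y|x')$ equals $[(x'-x_-)(x_+-x')]^{\alpha(x')}$ times a smooth function. The substitution $x'=x_-+w(x_+-x_-)$ shows that $G$ is smooth at $y$, and its derivative is positive. The conditions on $G$ in Theorem 4 thus hold for $x\in(0,1)\setminus\{1/2\}$. At the apex $x=1/2$ we have $G_1=0$, so Theorem 4 does not apply, although $\check\gamma_n$ is consistent.

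*The Burr model of [13, Section 4].* Here $g\equiv\infty$ and $\gamma>0$. By Theorem 1, ranks determine the function $\gamma$ only up to a constant factor.

## 5 Proofs of the main results

### 5.1 Invariance

We omit $x$ when it is fixed. Put $t(u)=1/\overline F(u)$ for $u<g$, and $V=g-U$ when $g<\infty$. We use the following consequences of $(M_1)$, see [8, Theorem 1.1.6, Lemma 1.2.9 and Corollary 1.2.10].

- **(F1)** The convergence in $(M_1)$ is locally uniform, $a$ is regularly varying with index $\gamma$, $U(t)<g$ for every $t$, and $t(u)\to\infty$ as $u\uparrow g$.
- **(F2)** If $g<\infty$, then $\gamma\le0$, $V$ is regularly varying with index $\gamma$ and $a/V\to-\gamma$. If $g=\infty$, then $\gamma\ge0$ and $U$ is regularly varying with index $\gamma$. For $\gamma\neq0$, these regular variation properties imply $(M_1)$.
- **(F3)** If $1-\gamma v>0$, then $t(u-v\,a(t(u)))/t(u)\to(1-\gamma v)^{1/\gamma}$ as $u\uparrow g$. The limit is read as $e^{-v}$ when $\gamma=0$.

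The first lemma expresses $T$ through the two quantile functions.

**Lemma 1.** *For $u<g$ close enough to $g$ and $t=t(u)$,*
$$U(t)\le u\le U(t+)\qquad\text{and}\qquad U_T(t)\le T(u)\le U_T(t+).$$

In particular $U_T(\infty)=T(g-)$. By (F1),
$$T(u)=U_T(t(u))+o(a_T(t(u)))\quad\text{as }u\uparrow g.\tag{1}$$
If $g$ and $T(g-)$ are finite, put $\phi(s)=T(g-)-T(g-s)$ and $V_T=T(g-)-U_T$. By (F2),
$$s\sim V(t(g-s))\quad\text{and}\quad\phi(s)\sim V_T(t(g-s))\quad\text{as }s\downarrow0.\tag{2}$$
Since $V$ is monotone and regularly varying, the first relation gives
$$t(g-\sigma s)/t(g-s)\to\sigma^{1/\gamma}\tag{3}$$
for every $\sigma>0$ if $\gamma<0$. If $\gamma=0$ and $\sigma>1$, it gives the limit $0$.

The second lemma provides the exceptional set. Its proof uses the classical device behind Young's theorem on right and left limits [16]. The idea of comparing the blow-up at a point with blow-ups at nearby points comes from the theory of tangent measures, see Preiss [12]. Define
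$$\Delta_m(u,s)=\sum_{j=0}^m(-1)^{m-j}\binom mjT(u-js),\qquad r_m(u,s)=\frac{\Delta_{m+1}(u,s)}{\Delta_m(u,s)},$$
with $|r_m|=\infty$ when the denominator vanishes.

**Lemma 2.** *For $m\ge1$, the set $S_m$ of points $y\in I$ with the following two properties is countable:*

*(a) $\liminf_{s\downarrow0}|r_m(y,s)|>0$;*

*(b) for every $\epsilon>0$ and every $u<y$ close enough to $y$, there is $s\in(0,\epsilon)$ with $|r_m(u,s)|<\epsilon$.*

**Proof of Theorem 1.** Let $S$ consist of $\infty$, $\sup I$, the discontinuities of $T$ and the points of $S_1$. This set is countable. Suppose that $g=g(x)\in I$ is a continuity point of $T$ and that $\gamma_T\ne\gamma$ at $x$. We show that $g\in S_1$.

Both endpoints are finite, so $\gamma,\gamma_T\le0$. By (2), (3) and the regular variation of the monotone function $V_T$,
$$r_1(g,s)=\frac{\phi(2s)}{\phi(s)}-2\to2^{\gamma_T/\gamma}-2\ne0.$$
If $\gamma=0$, then $\gamma_T<0$ and the limit is $+\infty$. This proves (a).

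Next, (1), (F1) and (F3) give, for every $v>0$,
$$\frac{T(u-v\,a(t(u)))-T(u)}{a_T(t(u))}\to\psi(v):=D_{\gamma_T}\big((1-\gamma v)^{1/\gamma}\big)\quad\text{as }u\uparrow g.$$
Hence $r_1(u,v\,a(t(u)))\to\psi(2v)/\psi(v)-2$. As $\psi(0)=0$ and $\psi'(0)=-1$, this limit is arbitrarily close to $0$ for small $v$. Since $a(t(u))\to0$ by (F2), property (b) holds. The first statement follows.

For the second, let $y=g(x)=g(x')$. Put $\ell(u)=-\log(y-u)$ if $y<\infty$, and $\ell(u)=\log u$ otherwise. Likewise put $\ell_T(u)=-\log(T(y-)-T(u))$ if $T(y-)<\infty$, and $\ell_T(u)=\log T(u)$ otherwise. Lemma 1 and (F2) give
$$\frac{(\ell(u),\ell_T(u))}{\log t(u|x)}\to(|\gamma(x)|,|\gamma_T(x)|)\quad\text{as }u\uparrow y,$$
and the same holds at $x'$. The numerator does not depend on the covariate, so the two limits are collinear. By (F2), $\gamma(x)\gamma(x')\ge0$ and $\gamma_T(x)\gamma_T(x')\ge0$, so the absolute values may be removed.

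For the converse, take $T(u)=u^c$ if $y_0=\infty$. Otherwise take an increasing homeomorphism which is $C^1$ with positive derivative off $y_0$, is affine near infinity, and equals $T(y_0)-(y_0-u)^c$ just to the left of $y_0$. Then $U_T=T\circ U$. If $g=y_0$ and $\gamma\ne0$, (F2) gives $(M_1)$ with index $c\gamma$. In every other case, $T'(w)/T'(U(t))\to1$ uniformly for $w$ between $U(t)$ and $U(tz)$. When $g=y_0$ and $\gamma=0$, this follows from the slow variation of $V$ or $U$. The mean value theorem then gives $(M_1)$ with $a_T=a\,T'(U)$ and the same index. ∎

**Proof of Corollary 1.** Let $I=\{0<G<1\}$ and $T=\widetilde G^{\leftarrow}\circ G$, where $\widetilde G^\leftarrow$ is the quantile function. Then $(\widetilde X,\widetilde Y)$ has the distribution of $(X,T(Y))$. For almost every $x$, $Y$ lies in $I$ given $X=x$, and $\widetilde F(\cdot|x)$ is the image of $F(\cdot|x)$ under $T$. Apply Theorem 1 to these $x$, and note that $\mathbb P(g(X)\in S)=0$ when $g(X)$ has no atom. The last statement follows from the converse part of Theorem 1 with $c\ne1$. ∎

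For Theorem 2 we need a standard form of the second-order condition.

**Lemma 3.** *Under $(M_2)$ with $\gamma<0$, put $A^*=\gamma A/(\gamma+\rho)$. Then $|A^*|$ is regularly varying with index $\rho$ and, locally uniformly in $z>0$,*
$$\log V(tz)-\log V(t)=\gamma\log z+A^*(t)(D_\rho(z)+o(1)).$$

**Proof of Theorem 2.** Let $g=g(x)$ lie outside the set $S$ built above, so that $\gamma_T=\gamma\le0$. There is nothing to prove if $\gamma=0$. Suppose that $\gamma<0$ and $\rho_T\vee\gamma\neq\rho\vee\gamma$. It suffices to show that $g\in S_2$.

We have $\rho\ne\rho_T$ and $\bar\rho:=\rho\vee\rho_T>\gamma$. Let $C=A_T^*$ if $\rho_T>\rho$, and $C=-A^*$ otherwise, so that $|A^*|+|A_T^*|\sim|C|$. By Lemma 3, $\log V(t+)-\log V(t)=o(C(t))$, and the same holds for $V_T$. Lemma 1 therefore sharpens (2): with $t=t(g-s)$,
$$\log s=\log V(t)+o(C(t)),\qquad\log\phi(s)=\log V_T(t)+o(C(t)).$$
Fix $\sigma>0$ and let $z=t(g-\sigma s)/t$, which tends to $\sigma^{1/\gamma}$ by (3). Lemma 3 yields
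$$\log\sigma=\gamma\log z+A^*(t)D_\rho(z)+o(C(t)),$$
$$\log\frac{\phi(\sigma s)}{\phi(s)}=\gamma\log z+A_T^*(t)D_{\rho_T}(z)+o(C(t)).$$
Subtract these relations and take exponentials. Put $\theta=\bar\rho/\gamma\in[0,1)$ and $c(s)=C(t)/\gamma$, which is nonzero and tends to $0$. Since $D_{\bar\rho}(\sigma^{1/\gamma})=D_\theta(\sigma)/\gamma$, we obtain
$$\frac{\phi(\sigma s)}{\phi(s)}=\sigma+c(s)(K(\sigma)+o(1)),\qquad K(\sigma)=\sigma D_\theta(\sigma).\tag{4}$$
This also holds for $\sigma=0$, with $K(0)=0$. The function $K$ is continuous on $[0,\infty)$, and on $(0,\infty)$
$$K''(\sigma)=(1+\theta)\sigma^{\theta-1}>0,\qquad K'''(\sigma)<0.$$

Write $\delta_v^mK(\sigma)$ for the $m$-th forward difference of $K$ with step $v$. Differences of order $2$ and $3$ annihilate the linear term in (4). Hence, as $s\downarrow0$,
$$r_2(g,s)\to\frac{\delta_1^3K(0)}{\delta_1^2K(0)},\qquad r_2(g-s,vs)\to\frac{\delta_v^3K(1)}{\delta_v^2K(1)}\quad(v>0).$$
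The first limit is negative, by the signs of $K''$ and $K'''$. The second is $O(v)$ as $v\downarrow0$. Properties (a) and (b) follow. ∎

### 5.2 Weak consistency

Put $\alpha=-1/\gamma(x)$ and $f_u(s)=\overline F(g(u)-s|u)$. The next two lemmas assume $(A_1)$ and $(A_2)$.

**Lemma 4.** *There are $r_0,s_0,c_1,c_2>0$ such that $B(x,2r_0)\subset W$ and*
$$c_1s^{2\alpha}\le f_u(s)\le c_2s^{\alpha/2}\quad\text{for }u\in B(x,r_0),\ 0<s\le s_0.$$

**Lemma 5.** *Let $\eta_n=L(h_n^\circ)^\beta+n^{-1/8}$. With probability tending to $1$,*
$$\sup_y|\overline F_n(y|u)-\overline F(y|u)|\le\eta_n\quad\text{for all }u\in\{x,X_1,\dots,X_n\}\cap B(x,r_0).$$

**Proof of Theorem 3.** We work on the event of Lemma 5. Note that $\eta_n=o(q_n)$, and that $q_n=o(p_n^j)$ for every $j$.

For $u$ as in Lemma 5, we have $\overline F_n(g(u)|u)\le\eta_n<q_n$ and $\overline F(Q_n(q_n|u)|u)\le2q_n$. By Lemma 4, for large $n$,
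$$0\le g(u)-Q_n(q_n|u)\le\eta_n':=(2q_n/c_1)^{1/(2\alpha)}.\tag{5}$$

We first show that $X^*\to x$ in probability. Let $0<r<r_0$. As $g$ is continuous and not constant near $x$, there are $\epsilon\in(0,s_0]$ and a ball inside $B(x,r)$ on which $|g-g(x)|\ge\epsilon$. By $(A_2)$, this ball contains some $X_i$ with probability tending to $1$. If $g(X_i)>g(x)$, then (5) and Lemma 4 give
$$\pi_n(X_i,x)\ge\overline F(g(x)|X_i)-\eta_n\ge c_1\epsilon^{2\alpha}-\eta_n\ge p_n.$$
If $g(X_i)<g(x)$, the same bound holds for $\pi_n(x,X_i)$. Hence $X^*$ exists and $d(X^*,x)\le r$.

It is now enough to argue along an arbitrary sequence of samples for which the event of Lemma 5 holds and $X^*\to x$. Put
$$s_n=g(x_1)-g(x_2),\qquad\widehat s_n=g(x_1)-Q_n(q_n|x_2).$$
Then $s_n\to0$ by continuity, and $0\le\widehat s_n-s_n\le\eta_n'$ by (5). Moreover
$$f_{x_1}(\widehat s_n)\ge\pi-\eta_n\ge p_n/2.$$
Thus $\widehat s_n>0$, and Lemma 4 gives $\widehat s_n\ge(p_n/(2c_2))^{2/\alpha}$. This bound is of larger order than $\eta_n'$, so $s_n\sim\widehat s_n$. Lemma 4 then shows that $\eta_n=o(f_{x_i}(s_n))$ for $i=1,2$. By $(A_1)$ and monotonicity,
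$$\frac{\overline F_n(g(x_i)-\sigma_ns_n|x_i)}{f_{x_i}(s_n)}\to\sigma^\alpha\quad\text{whenever }\sigma_n\to\sigma>0.\tag{6}$$

Taking $i=1$ and $\sigma_n=\widehat s_n/s_n$ gives $\pi\sim f_{x_1}(s_n)\to0$. Inverting (6) with $i=1$, we get for $j=2,4$
$$Q_n(j\pi|x_1)=g(x_1)-(j^{1/\alpha}+o(1))s_n=g(x_2)-(j^{1/\alpha}-1+o(1))s_n.$$
By (6) with $i=2$, the ratio defining $\check\gamma_n(x)$ converges to
$$\left(\frac{4^{1/\alpha}-1}{2^{1/\alpha}-1}\right)^\alpha=(1+2^{1/\alpha})^\alpha=\Psi(-\gamma(x)).$$
This proves the first statement.

If $g=y_0$ near $x$, take the homeomorphism $T$ constructed in the proof of Theorem 1. It leaves $(A_2)$ unchanged. For $x'$ near $x$ and small $s$, we have $\overline F_T(T(y_0)-s|x')=\overline F(y_0-s^{1/c}|x')$, so $(A_1)$ holds with index $c\gamma(x)$. The ranks are the same in both models. ∎

### 5.3 Asymptotic normality

The next three lemmas assume $(M_1)$, $(A_3)$ and $\gamma<0$. Note that $a_n\to0$. Put
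$$e_i=\frac{Z_i-Z_{k+1}}{a_n},\qquad m_j=\frac1k\sum_{i=1}^ke_i^j,\qquad\mu_j=\frac{j!}{(1-\gamma)\cdots(1-j\gamma)}.$$

**Lemma 6.** *We have $\max_{i\le k+1}|Z_i-g|\le a_n(1/|\gamma|+o_{\mathbb P}(1))$, and $m_j\xrightarrow{\mathbb P}\mu_j$ for every $j\geq1$.*

The following lemma shows that, unless $\gamma=-1$, the ball supplies a negligible share of the responses near $g$. This is why replacing $G$ by $G_n$ costs nothing.

**Lemma 7.** *If $G$ is differentiable at $g$, then $k=O(na_n)$. If moreover $\gamma\ne-1$, then $k=o(na_n)$.*

**Lemma 8.** *We have $\Gamma(\mathrm{id})\xrightarrow{\mathbb P}\gamma$. Let $\Phi$ be a possibly random function such that*
$$\Phi(Z_i)-\Phi(Z_{k+1})=\Lambda_n(e_i+\kappa a_ne_i^2+R_i),\qquad1\le i\le k,$$
*where $\kappa$ is constant, $\mathbb P(\Lambda_n\ne0)\to1$ and $R:=\max_i|R_i|\xrightarrow{\mathbb P}0$. Then*
$$\Gamma(\Phi)=\Gamma(\mathrm{id})+2\kappa\frac{1-\gamma}{1-3\gamma}a_n+o_{\mathbb P}(a_n)+O_{\mathbb P}(R).$$

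**Proof of Theorem 4.** By Lemma 6, with probability tending to $1$ all the $Z_i$ lie in the deterministic interval $J_n=[g-2a_n/|\gamma|,\,g+2a_n/|\gamma|]$. Its image under $G$ lies in an interval of length $l_n=O(a_n)$.

Write $G_n=H_n\circ G$, where $H_n$ is a uniform empirical distribution function. The process $H_n(w)-w$ has stationary increments, and $(H_n(w)-w)/(1-w)$ is a martingale. Doob's inequality on $[0,l_n]$ gives
$$\sup_{u,v\in J_n}|(G_n-G)(v)-(G_n-G)(u)|=O_{\mathbb P}(\sqrt{a_n/n})=a_nO_{\mathbb P}((na_n)^{-1/2}).\tag{7}$$
By Lemma 7, $na_n\to\infty$. The differentiability of $G$ and (7) then give
$$G_n(Z_i)-G_n(Z_{k+1})=G_1a_n(e_i+o_{\mathbb P}(1))$$
uniformly in $i$. Lemma 8 with $\kappa=0$ proves the first statement.

Now let $\Phi$ have a second-order expansion at $g$, with coefficients $\Phi_1>0$ and $\Phi_2$. Uniformly in $i$,
$$\Phi(Z_i)-\Phi(Z_{k+1})=a_n\big(\Phi_1+\Phi_2(Z_{k+1}-g)\big)\left(e_i+\frac{\Phi_2}{2\Phi_1}a_ne_i^2+o_{\mathbb P}(a_n)\right).\tag{8}$$
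Apply (8) to $G$, and use (7) and Lemma 8. Under our assumptions, Lemma 7 gives $(na_n)^{-1/2}=o(k^{-1/2})$. Therefore
$$\widehat\gamma_n^R(x)=\Gamma(\mathrm{id})+\frac{1-\gamma}{1-3\gamma}\,\frac{G_2}{G_1}a_n+o_{\mathbb P}(a_n+k^{-1/2}).$$
For $\Phi=\log$ we have $\Phi_2/\Phi_1=-1/g$ and $M_1(\log)=a_n\mu_1/g+o_{\mathbb P}(a_n)$. Hence
$$\begin{aligned}\widehat\gamma_n(x)&=\Gamma(\mathrm{id})+\frac{a_n}g\left(\frac1{1-\gamma}-\frac{1-\gamma}{1-3\gamma}\right)+o_{\mathbb P}(a_n)\\&=\Gamma(\mathrm{id})-\frac{\gamma(1+\gamma)\,a_n}{(1-\gamma)(1-3\gamma)g}+o_{\mathbb P}(a_n).\end{aligned}$$
Subtracting the two expansions completes the proof. ∎

**Proof of Corollary 2.** Under the stated hypotheses, Theorem 2 of [13] says that $\sqrt k(\widehat\gamma_n(x)-\gamma)$ converges to $\mathcal N(\lambda B,\mathcal V)$. There $B=B^R$ if $\gamma<\rho$, and $B=\gamma(1+\gamma)/((1-\gamma)(1-3\gamma))$ if $\rho<\gamma$. In the first case $a(t)=o(A(t))$ by regular variation, so $\sqrt k\,a_n\to0$. In the second, $\sqrt k\,a_n\to-\lambda g$ and $B-gb=B^R$. The result follows from Theorem 4. ∎

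## 6 Proofs of the auxiliary results

**Proof of Lemma 1.** We have $\mathbb P(Y>u)=1/t\le\mathbb P(Y\ge u)$, all probabilities being conditional on $X=x$. As $T$ is nondecreasing,
$$\mathbb P(T(Y)>T(u))\le1/t\le\mathbb P(T(Y)\ge T(u)).$$
Both claims follow from the definition of the left-continuous inverse. ∎

**Proof of Lemma 2.** Let $S_{m,j}$ be the set of $y\in S_m$ such that $|r_m(y,s)|\ge1/j$ for every $s\in(0,1/j)$ at which $r_m(y,s)$ is defined. By (a), these sets cover $S_m$. By (b) with $\epsilon=1/j$, each $y\in S_{m,j}$ is the right end of a nonempty open interval that does not meet $S_{m,j}$. These intervals are pairwise disjoint, so $S_{m,j}$ is countable. ∎

**Proof of Lemma 3.** The regular variation of $|A|$ is in [8, Theorem 2.3.3]. By [8, Theorem 2.3.6], there are functions $a_0$ and $A_0$ such that, for every $\epsilon>0$ and all large $t$ and $tz$,
$$\left|\frac1{A_0(t)}\left[\frac{U(tz)-U(t)}{a_0(t)}-D_\gamma(z)\right]-H(z)\right|\le\epsilon z^{\gamma+\rho}(z^\epsilon\vee z^{-\epsilon}).$$
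Here $H=D_{\gamma+\rho}$ and $A_0\sim A/\rho$ if $\rho<0$, while $H(z)=z^\gamma\log z/\gamma$ and $A_0\sim A$ if $\rho=0$. For $\epsilon<|\gamma|$, let $z\to\infty$ and subtract. Locally uniformly in $z$,
$$\frac{V(tz)}{a_0(t)}=-\frac{z^\gamma}\gamma\big[1+A_0(t)(H^*(z)+o(1))\big],$$
where $H^*(z)=\gamma z^\rho/(\gamma+\rho)$ if $\rho<0$ and $H^*(z)=\log z$ if $\rho=0$. Take logarithms and subtract the value at $z=1$. ∎

**Proof of Lemma 4.** By $(A_1)$, we can choose $r_0$ and $s_0$ so that
$$2^{-2\alpha}\le f_u(s/2)/f_u(s)\le2^{-\alpha/2}\quad\text{for }u\in B(x,r_0),\ 0<s\le s_0.$$
After decreasing $r_0$, the continuity of $g$ and $(A_2)$ give
$$1\ge f_u(s_0)\ge\overline F(g(x)-s_0/2|u)\ge f_x(s_0/2)/2>0.$$
Iterate the first display and use the monotonicity of $f_u$. ∎

**Proof of Lemma 5.** For large $n$ we have $(n-1)c_0(h_n^\circ)^\nu\ge2\sqrt n$. Apply Chernoff's bound conditionally on the center of each ball. Except with probability at most $(n+1)e^{-\sqrt n/4}$, every ball concerned contains at least $\sqrt n$ covariates.

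Write $Y_i=F^\leftarrow(\zeta_i|X_i)$, where the $\zeta_i$ are independent uniform variables, independent of the covariates. For $X_i\in B(u,h_n^\circ)$, the indicator of $\{Y_i\le y\}$ lies between those of the events $\{\zeta_i\le F(y|u)\pm L(h_n^\circ)^\beta\}$. Condition on the covariates and apply the Dvoretzky-Kiefer-Wolfowitz inequality to the $\zeta_i$ in each ball. The probability that some deviation exceeds $n^{-1/8}$ is $O(ne^{-2n^{1/4}})$. ∎

**Proof of Lemma 6.** Let $\tau=n_x/k$. Given the number of covariates in $B(x,h)$, the corresponding responses are independent, with tail quantile function $U_h$. We may thus write $Z_i=U_h(\xi_i)$, where $\xi_1\ge\xi_2\ge\dots$ is an ordered standard Pareto sample of that size.

For fixed $z>0$ and large $n$, the number of $\xi_i$ above $\tau z$ is binomial with mean $k/z$. Hence $\xi_{k+1}/\tau\xrightarrow{\mathbb P}1$. Also $\mathbb P(\xi_1>n_x^{1+\delta})\le n_x^{-\delta}$. By $(A_3)$, with probability tending to $1$,
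$$\max_{i\le k+1}|Z_i-U(\xi_i)|\le g(e^{\omega_n}-1)=o(a_n).$$
By (F2), $V(\xi_{k+1})/a_n\xrightarrow{\mathbb P}1/|\gamma|$, which gives the first claim.

As $V$ is monotone and $\gamma<0$, the convergence $V(tz)/V(t)\to z^\gamma$ is uniform in $z\ge1$. Therefore $e_i=D_\gamma(\xi_i/\xi_{k+1})+o_{\mathbb P}(1)$ uniformly in $i$. By Rényi's representation, these ratios form an ordered standard Pareto sample of size $k$. The function $D_\gamma$ is bounded on $[1,\infty)$, and $\mu_j$ is the $j$-th moment of $D_\gamma(\xi)$ for a standard Pareto variable $\xi$. The law of large numbers concludes the proof. ∎

**Proof of Lemma 7.** Let $\tau=n_x/k$ and $1\le z<z'$. Counting only covariates in $B(x,h)$, we get
$$\frac kn\left(\frac1z-\frac1{z'}\right)\le\mathbb P\big(U_h(\tau z)\le Y\le U_h(\tau z')\big).$$
By $(A_3)$ and (F2), $U_h(\tau z)=g+a_n(z^\gamma/\gamma+o(1))$, and likewise for $z'$. The right-hand side is therefore $a_n(G_1(z'^\gamma-z^\gamma)/\gamma+o(1))$. Letting $n\to\infty$ and then $z'\downarrow z$ gives
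$$\limsup_{n\to\infty}\frac k{na_n}\le G_1z^{\gamma+1}\quad\text{for every }z\ge1.$$
This proves the first claim, and the second when $\gamma<-1$. If $\gamma>-1$, then $k/(na_n)\le1/(\tau a(\tau))$. This tends to $0$ because $t\mapsto ta(t)$ is regularly varying with positive index. ∎

**Proof of Lemma 8.** Let $\chi(u,v)=1-\frac12(1-u^2/v)^{-1}$. This function is $C^1$ near $(\mu_1,\mu_2)$, with
$$\chi(\mu_1,\mu_2)=\gamma,\qquad\nabla\chi(\mu_1,\mu_2)=(1-\gamma)(1-2\gamma)\left(-\frac2{\mu_1},\frac1{\mu_2}\right).$$
Lemma 6 gives $\Gamma(\mathrm{id})=\chi(m_1,m_2)\xrightarrow{\mathbb P}\gamma$. It also shows that $\max_ie_i=O_{\mathbb P}(1)$, so that
$$\Gamma(\Phi)=\chi\big(m_1+\kappa a_nm_2+O_{\mathbb P}(R),\ m_2+2\kappa a_nm_3+O_{\mathbb P}(R+a_n^2)\big).$$
The result follows from the mean value theorem and the identity
$$\frac{\mu_3}{\mu_2}-\frac{\mu_2}{\mu_1}=\frac1{(1-2\gamma)(1-3\gamma)}.\qquad∎$$
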